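\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Graph Laplacian Concentration for Langevin Time Series\\ via Harmonic Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Baker, Capponi, and Sidaoui on the concentration of graph Laplacians built from a sampled Langevin diffusion. The original proof combines a Bernstein inequality for Markov chains, which rests on eigenvalue perturbation theory, with a long expansion of five kernel moments. We replace the first ingredient by an inequality comparing the time average of a positive function with its harmonic mean. It follows in a few lines from the Cauchy--Schwarz and arithmetic--geometric mean inequalities. We replace the second by the estimate of one centered second moment. The argument recovers the stated constants and covers every deviation level, including those for which the terms neglected in the original computation matter.
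\end{abstract}

\section{Introduction}

Manifold learning methods such as the diffusion maps of \citet{CL06} estimate a differential operator through local averages of data. When the data form a time series, the terms of these averages are dependent, and error bounds must account for the speed at which the system mixes. This paper is about the sampling error of the \emph{graph Laplacian} in that situation.

Let $\theta$ be a stationary Langevin diffusion in $\R^d$ with law $\mu$, observed at the times $t_j=j\Delta t$ for $j=0,\dots,N$. Given a test function $f$, a point $w\in\R^d$, and a bandwidth $\veps>0$, put
\begin{equation}\label{eq:uv}
v(x)=\exp\left(-\frac{\|x-w\|^2}{2\veps}\right),\qquad u(x)=v(x)f(x).
\end{equation}
The graph Laplacian of $f$ at $w$ is $m_N-f(w)$, and its population version is $m-f(w)$, where
\begin{equation}\label{eq:m}
m_N=\frac{\sum_{j=0}^N u(\theta(t_j))}{\sum_{j=0}^N v(\theta(t_j))},\qquad m=\frac{\E_\mu[u]}{\E_\mu[v]}.
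\end{equation}
The main theorem of \citet[Theorem 4.3]{BCS25} is a Bernstein-type bound for $m_N-m$, with a variance term of order $\veps^{1-d/2}\|\nabla f(w)\|^2$.

We reprove that result as Theorem \ref{thm:main}, with three simplifications: (1) the Bernstein inequality for Markov chains gives way to the elementary Lemma \ref{lem:harmonic}; (2) the terms of the variance that involve the deviation level, which the original proof expands and then neglects, are bounded in one line; and (3) the remaining second moment is centered before it is expanded, so there are no cancellations to track. The idea behind (1) is to test the chain with a rational function in place of the usual exponential. An exact identity for $1/(L-V)$ then does the work of the perturbation series. No concentration inequality is quoted, and the only facts used about the dynamics are reversibility and the spectral gap.

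Section \ref{sec:lit} discusses earlier work and identifies what we borrow. Section \ref{sec:prelim} sets out the assumptions and notation. Section \ref{sec:results} proves the lemma and the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:moment} contains the second moment estimate. Appendix \ref{app:hyp}, which the proof does not use, examines two conventions implicit in the original statement.

\section{Related Literature}\label{sec:lit}

Our argument draws on two lines of research: the error analysis of graph Laplacians, and spectral methods for the concentration of Markov chains.

For independent uniform samples on a compact manifold, \citet{Singer06} turned a deviation of the quotient \eqref{eq:m} into a deviation of a single sum and computed the variance of the summands. \citet{BCS25} carried this scheme over to Langevin time series, and theirs is the only earlier proof of the theorem known to us. We keep Singer's reduction to a single sum. Working with kernel-weighted differences of $f$, as we do in Appendix \ref{app:moment}, is standard for independent data; see \citet{GK06} and \citet{CGT22}.

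To handle dependence, \citet{BCS25} invoke \citet[Theorem 3.3]{Paulin15}. That inequality is proved, following \citet{Lezaud98}, by bounding the coefficients in Kato's perturbation series for a leading eigenvalue. \citet{JSF18} treat general state spaces by combining the same series with a discretization. Two more recent proofs avoid Kato's series and allow a weaker gap condition, but neither yields the theorem as stated. The bound of \citet{HL24} has the product of the standard deviation and the supremum norm in place of the variance, which here costs a factor of order at least $\veps^{-d/4}$ when $\nabla f(w)\ne0$. The resolvent argument of \citet[Corollary 3.3]{Zhu26} restores the variance, with the coefficient $160$ where Paulin has $4$. For time integrals, as opposed to sampled sums, \citet{GGW14} derive Bernstein bounds from functional inequalities.

The work closest to ours in method is the short proof of Hoeffding's inequality by \citet{Kachaiev26}. It compares the chain with the ``stay or resample'' chain of \citet{LP04}, as do \citet{Mia14} and \citet{FJS21}. It then uses a weighted Cauchy--Schwarz inequality to reduce an operator bound to a scalar condition, which appears as an eigenvalue equation in \citet{Mia14}. Inequality \eqref{eq:product} below is a special case of this reduction \citep[Lemma 2 and Equation (20)]{Kachaiev26}, and we prove it directly. Kachaiev's tail bound depends on the range of the observable and not on its variance, so it does not imply the theorem. What we add is the choice of a rational weight, for which the scalar condition holds automatically, and the short passage from there to a bound involving the variance.

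\section{Preliminaries}\label{sec:prelim}

Subsection \ref{sec:setting} describes the dynamics, and Subsection \ref{sec:kernel} defines the quantities that enter the theorem. We write $\bP$ and $\E$ for the law and expectation of the process started from $\theta_0\sim\mu$, and $\E_\mu$ for integration against $\mu$. Bounds on functions need only hold $\mu$-almost everywhere. Time averages are denoted by
\[
S_N(g)=\frac{1}{N+1}\sum_{j=0}^N g(\theta(t_j)).
\]

\subsection{Dynamical System Setting}\label{sec:setting}

The next two assumptions are Assumptions 1 and 3 of \citet{BCS25}. Their Assumption 2 concerns the observation maps, which do not appear in the inequality to be proved.

\begin{assumption}[Langevin Dynamics]\label{ass:langevin}
The process $\theta$ solves $\dd\theta_t=-\nabla U(\theta_t)\,\dd t+\sqrt2\,\dd W_t$, where $W$ is a standard Brownian motion, $U\in C^2(\R^d)$, and $\frac12\|\nabla U\|^2-\Delta U\to\infty$ at infinity. Its invariant probability measure $\mu$ has density $p\propto e^{-U}$.
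\end{assumption}

\begin{assumption}[Spectral Gap]\label{ass:gap}
The measure $\mu$ satisfies a Poincar\'e inequality. We let $\lambda_1>0$ be the best constant in $\lambda_1\Var_\mu(g)\le\E_\mu[\|\nabla g\|^2]$.
\end{assumption}

The transition operators $P_t$ of $\theta$ are self-adjoint on $\bL^2(\mu)$ and fix the constants. On functions of mean zero they have norm at most $e^{-\lambda_1t}$ \citep[Theorem 4.2.5]{BGL14}. Set
\[
Q=P_{\Delta t/2},\qquad \gamma=1-e^{-\lambda_1\Delta t}\in(0,1).
\]
Splitting $g\in\bL^2(\mu)$ into its mean and its centered part, we obtain
\begin{equation}\label{eq:gap}
\|Qg\|_{\bL^2(\mu)}^2\le \E_\mu[g]^2+(1-\gamma)\Var_\mu(g)=(1-\gamma)\E_\mu[g^2]+\gamma\,\E_\mu[g]^2.
\end{equation}

\subsection{Centered Kernel Averages}\label{sec:kernel}

Let $f\in\bL^2(\mu)$, and let $u,v,m_N,m$ be as in \eqref{eq:uv} and \eqref{eq:m}. For a deviation level $\alpha>0$, define
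\begin{equation}\label{eq:defs}
k=\frac{v}{\E_\mu[v]},\qquad h=k\,(f-m),\qquad \sigma^2=\E_\mu[h^2],\qquad V_\pm=\pm h+\alpha(1-k).
\end{equation}
Then $k>0$, $\E_\mu[k]=1$, and $\E_\mu[h]=\E_\mu[V_\pm]=0$.

The function $V_+$ is the summand called $V$ by \citet{BCS25}, and $V_-$ is its counterpart for the left tail. The constant in their theorem, described there as depending on $\|u\|_\infty$, is defined in their proof as a bound on the absolute value of the summand. We use the smallest bound that serves for both tails:
\begin{equation}\label{eq:C}
C=\max\{\|V_+\|_\infty,\|V_-\|_\infty\}\le\frac{\|u\|_\infty+|m|+\alpha}{\E_\mu[v]}.
\end{equation}
The inequality holds because $0<v\le1$. If $u$ is unbounded, then $C=\infty$ and the theorem is trivial.

The original statement involves $\nabla f(w)$, and its proof differentiates $f$ twice. We need only the following.

\begin{assumption}[Regularity at the Base Point]\label{ass:reg}
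As $y\to0$, we have $f(w+y)=f(w)+\nabla f(w)\cdot y+O(\|y\|^2)$.
\end{assumption}

\section{Concentration of Averages and of the Graph Laplacian}\label{sec:results}

All of the dependence in the data is handled in Subsection \ref{sec:harmonic}. Subsection \ref{sec:main} then deduces the theorem by algebra.

\subsection{Time Averages and Harmonic Means}\label{sec:harmonic}

The following lemma says that the time average of a positive function is unlikely to fall much below its harmonic mean under $\mu$.

\begin{lemma}\label{lem:harmonic}
Under Assumptions \ref{ass:langevin} and \ref{ass:gap}, let $a>0$ be a measurable function with $A:=\E_\mu[1/a]<\infty$. Then
\[
\bP\big(S_N(a)\le1\big)\le(1-\gamma+\gamma A)^{N+1}.
\]
\end{lemma}

\begin{proof}
Let $q=1/(1-\gamma+\gamma Aa)$. This function is positive and bounded, and we also regard it as a multiplication operator. Cauchy--Schwarz gives $\E_\mu[g]^2\le A\,\E_\mu[ag^2]$, so \eqref{eq:gap} implies
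\[
\|Qg\|_{\bL^2(\mu)}^2\le\E_\mu[g^2/q].
\]
Hence $T=Q\sqrt q$ is a contraction on $\bL^2(\mu)$, and so is $TT^*=QqQ$. By the Markov property, together with $P_{\Delta t}=Q^2$, $Q^*=Q$, and $Q1=1$,
\begin{equation}\label{eq:product}
\E\bigg[\prod_{j=0}^Nq(\theta(t_j))\bigg]=\big\langle1,q(Q^2q)^N1\big\rangle_\mu=\big\langle1,(QqQ)^{N+1}1\big\rangle_\mu\le1.
\end{equation}
If $S_N(a)\le1$, then $S_N(1/q)\le1-\gamma+\gamma A$. By the arithmetic--geometric mean inequality, the product in \eqref{eq:product} is then at least $(1-\gamma+\gamma A)^{-(N+1)}$. Markov's inequality finishes the proof.
\end{proof}

\begin{remark}
Take $a=1$ on a set $B$ and let $a\uparrow\infty$ elsewhere. The lemma then bounds the probability that all samples lie in $B$ by $(1-\gamma+\gamma\mu(B))^{N+1}$. For random walks on expanders, this is the bound of \citet{AFWZ95}.
\end{remark}

\subsection{Sampling Error of the Graph Laplacian}\label{sec:main}

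\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:langevin} and \ref{ass:gap}, for all $f\in\bL^2(\mu)$, $w\in\R^d$, $N\ge0$, and $\veps,\alpha>0$,
\begin{equation}\label{eq:exact}
\bP\big(|m_N-m|>\alpha\big)\le2\exp\left(-\frac{\gamma(N+1)\alpha^2}{10C\alpha+4\sigma^2}\right),
\end{equation}
with $\sigma^2$ and $C$ given by \eqref{eq:defs} and \eqref{eq:C}. If Assumption \ref{ass:reg} also holds, then
\begin{equation}\label{eq:main}
\bP\big(|m_N-m|>\alpha\big)\le2\exp\left(\frac{-(1-e^{-\lambda_1\Delta t})(N+1)\,p(w)\,\alpha^2}{10C\alpha\,p(w)+2^{-d+2}\pi^{-d/2}\veps^{-d/2}\big(\veps\|\nabla f(w)\|^2+O(\veps^2)\big)}\right).
\end{equation}
The term $O(\veps^2)$ refers to $\veps\downarrow0$ and does not depend on $\alpha$, $N$, or $\Delta t$.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:main} is Theorem 4.3 of \citet{BCS25}. Their variance computation is carried out in the regime $\alpha\ll\veps$. The proof below needs no relation between $\alpha$ and $\veps$.
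\end{remark}

\begin{proof}
Since $m_N-m=S_N(h)/S_N(k)$ and $S_N(k)>0$, we have
\[
\big\{|m_N-m|>\alpha\big\}=\big\{S_N(V_+)>\alpha\big\}\cup\big\{S_N(V_-)>\alpha\big\}.
\]
Replacing $f$ by $-f$ exchanges $V_+$ and $V_-$, so it is enough to bound the first event by half of the right side of \eqref{eq:exact}. Write $V=V_+$. The event is null if $\alpha\ge C$, so we assume $\alpha<C<\infty$.

We first bound the variance of $V$. The function $V+h$ has mean zero, and $|V+h|\le2C$ because $h=(V_+-V_-)/2$. As $k$ is a probability density with respect to $\mu$,
\begin{equation}\label{eq:var}
\E_\mu[V^2]-\sigma^2=\alpha\,\E_\mu[(1-k)(V+h)]=-\alpha\,\E_\mu[k(V+h)]\le2C\alpha.
\end{equation}

Next, set
\[
L=5C+\frac{2\sigma^2}{\alpha},\qquad a=\frac{L-V}{L-\alpha}>0.
\]
With this choice, \eqref{eq:var} reads $\E_\mu[V^2]\le\alpha(L-C)/2$. Integrate the identity
\[
\frac1a=\left(1-\frac\alpha L\right)\left(1+\frac VL+\frac{V^2}{L(L-V)}\right)
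\]
and use $\E_\mu[V]=0$ and $L-V\ge L-C>0$. This gives
\[
\E_\mu[1/a]\le\left(1-\frac\alpha L\right)\left(1+\frac{\alpha}{2L}\right)\le1-\frac{\alpha}{2L}.
\]
Since $S_N(V)>\alpha$ implies $S_N(a)<1$, Lemma \ref{lem:harmonic} yields
\[
\bP\big(S_N(V)>\alpha\big)\le\left(1-\frac{\gamma\alpha}{2L}\right)^{N+1}\le\exp\left(-\frac{\gamma(N+1)\alpha^2}{10C\alpha+4\sigma^2}\right),
\]
which proves \eqref{eq:exact}.

Finally, Appendix \ref{app:moment} shows that, under Assumption \ref{ass:reg},
\begin{equation}\label{eq:sigma}
p(w)\,\sigma^2\le(4\pi\veps)^{-d/2}\big(\veps\|\nabla f(w)\|^2+O(\veps^2)\big).
\end{equation}
None of $\alpha$, $N$, and $\Delta t$ enters $\sigma^2$. Substituting \eqref{eq:sigma} into \eqref{eq:exact} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
For any $V\in\bL^2(\mu)$ with mean zero and $V\le C$, the same computation with $L=C+2\E_\mu[V^2]/\alpha$ gives
\[
\bP\big(S_N(V)>\alpha\big)\le\exp\left(-\frac{\gamma(N+1)\alpha^2}{4\E_\mu[V^2]+2C\alpha}\right).
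\]
For the sampled diffusion, this is the inequality of \citet{Paulin15} with $2C\alpha$ in place of $10C\alpha$. The saving of $8C\alpha$ is exactly what \eqref{eq:var} costs.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have derived the concentration theorem of \citet{BCS25}, with its stated constants, directly from the spectral gap inequality \eqref{eq:gap}. The proof consists of one contraction estimate, one algebraic identity, and one Gaussian second moment. It also gives the bound \eqref{eq:exact}, which holds at every bandwidth and requires no smoothness of $f$. Like the original, the result concerns a fixed base point and distances in the latent space. The bias of the graph Laplacian and the error from estimating those distances are separate questions.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1995)]{AFWZ95}
Alon, N., U. Feige, A. Wigderson, and D. Zuckerman (1995). Derandomized graph products. \emph{Computational Complexity} 5, 60--75.

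\bibitem[Baker et~al.(2025)]{BCS25}
Baker, G., A. Capponi, and J. A. Sidaoui (2025). Data-driven dynamic factor modeling via manifold learning. arXiv:2506.19945.

\bibitem[Bakry et~al.(2014)]{BGL14}
Bakry, D., I. Gentil, and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Calder and Garc\'ia Trillos(2022)]{CGT22}
Calder, J. and N. Garc\'ia Trillos (2022). Improved spectral convergence rates for graph Laplacians on $\veps$-graphs and $k$-NN graphs. \emph{Applied and Computational Harmonic Analysis} 60, 123--175.

\bibitem[Coifman and Lafon(2006)]{CL06}
Coifman, R. R. and S. Lafon (2006). Diffusion maps. \emph{Applied and Computational Harmonic Analysis} 21, 5--30.

\bibitem[Fan et~al.(2021)]{FJS21}
Fan, J., B. Jiang, and Q. Sun (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{Journal of Machine Learning Research} 22(139), 1--35.

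\bibitem[Gao et~al.(2014)]{GGW14}
Gao, F., A. Guillin, and L. Wu (2014). Bernstein-type concentration inequalities for symmetric Markov processes. \emph{Theory of Probability and Its Applications} 58, 358--382.

\bibitem[Gin\'e and Koltchinskii(2006)]{GK06}
Gin\'e, E. and V. Koltchinskii (2006). Empirical graph Laplacian approximation of Laplace--Beltrami operators: Large sample results. In \emph{High Dimensional Probability}, IMS Lecture Notes--Monograph Series 51, 238--259.

\bibitem[Huang and Li(2024)]{HL24}
Huang, D. and X. Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930.

\bibitem[Jiang et~al.(2018)]{JSF18}
Jiang, B., Q. Sun, and J. Fan (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

\bibitem[Kachaiev(2026)]{Kachaiev26}
Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

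\bibitem[Kipnis and Varadhan(1986)]{KV86}
Kipnis, C. and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics} 104, 1--19.

\bibitem[Le\'on and Perron(2004)]{LP04}
Le\'on, C. A. and F. Perron (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Annals of Applied Probability} 14, 958--970.

\bibitem[Lezaud(1998)]{Lezaud98}
Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Annals of Applied Probability} 8, 849--867.

\bibitem[Miasojedow(2014)]{Mia14}
Miasojedow, B. (2014). Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. \emph{Statistics \& Probability Letters} 87, 115--120.

\bibitem[Paulin(2015)]{Paulin15}
Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electronic Journal of Probability} 20(79), 1--32.

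\bibitem[Singer(2006)]{Singer06}
Singer, A. (2006). From graph to manifold Laplacian: The convergence rate. \emph{Applied and Computational Harmonic Analysis} 21, 128--134.

\bibitem[Zhu(2026)]{Zhu26}
Zhu, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.

\end{thebibliography}

\appendix
\begin{center}
{\Large\bfseries Appendices}
\end{center}

\section{Second Moment Estimate}\label{app:moment}

Here we prove \eqref{eq:sigma}. Adding a constant to $f$ does not change $h$, so after a translation we may assume $w=0$ and $f(0)=0$. Write $b=\nabla f(0)$, $p_0=p(0)>0$, and
\[
G_t[F]=(2\pi t)^{-d/2}\int_{\R^d}e^{-\|y\|^2/2t}F(y)\,\dd y.
\]
Since $v^2$ is the Gaussian kernel with bandwidth $\veps/2$, the definitions give
\begin{equation}\label{eq:sigmaG}
m=\frac{G_\veps[fp]}{G_\veps[p]},\qquad \sigma^2=(4\pi\veps)^{-d/2}\,\frac{G_{\veps/2}[(f-m)^2p]}{G_\veps[p]^2}.
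\end{equation}

The functions $p$, $fp$, and $f^2p$ are Lebesgue integrable because $f\in\bL^2(\mu)$. For an integrable function or a polynomial, the region outside a fixed ball around the origin contributes $O(e^{-c/t})$ to $G_t$, for some $c>0$. We may therefore integrate local expansions term by term, with $G_t[\|y\|^r]=O(t^{r/2})$. Assumption \ref{ass:reg} and $p\in C^2$ give the expansions on the left below, and hence those on the right:
\begin{align*}
p&=p_0+O(\|y\|), & G_t[p]&=p_0+O(t^{1/2}),\\
fp&=p_0\,b\cdot y+O(\|y\|^2), & G_t[fp]&=O(t),\\
f^2p&=p_0(b\cdot y)^2+O(\|b\|\|y\|^3+\|y\|^4), & G_t[f^2p]&=p_0t\|b\|^2+O(\|b\|t^{3/2}+t^2).
\end{align*}
The implied constants depend only on $f$, $U$, and $w$. The first two rows show that $m=O(\veps)$, and thus that $G_{\veps/2}[(f-m)^2p]=G_{\veps/2}[f^2p]+O(\veps^2)$. By \eqref{eq:sigmaG} and the third row,
\begin{equation}\label{eq:sharp}
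(4\pi\veps)^{d/2}p_0\,\sigma^2=\tfrac12\veps\|b\|^2+O\big(\|b\|\veps^{3/2}+\veps^2\big).
\end{equation}
For every constant $K$ we have $K\|b\|\veps^{3/2}\le\frac12\veps\|b\|^2+\frac12K^2\veps^2$, and \eqref{eq:sigma} follows. \qed

\section{Role of the Hypotheses}\label{app:hyp}

\subsection{Regularity of the Test Function}

Suppose that $f$ is merely differentiable at $w$. The computation in Appendix \ref{app:moment} then gives $\frac12\veps\|b\|^2+o(\veps)$ on the right side of \eqref{eq:sharp}. So \eqref{eq:sigma} and \eqref{eq:main} remain true whenever $\nabla f(w)\ne0$.

When $\nabla f(w)=0$, differentiability alone is not enough. For $f(x)=\min\{\|x-w\|^{3/2},1\}$, rescaling $y$ by $\sqrt\veps$ in \eqref{eq:sigmaG} gives $\sigma^2\sim c\,\veps^{(3-d)/2}$ with $c>0$. For fixed $\veps$, the central limit theorem for reversible chains \citep{KV86} says that $\sqrt{N+1}\,S_N(h)$ converges in law to a centered normal variable with variance
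\[
s^2=\sigma^2+2\sum_{j\ge1}\|Q^jh\|_{\bL^2(\mu)}^2\in[\sigma^2,\infty).
\]
Since $S_N(k)\to1$ in probability, $\sqrt{N+1}\,(m_N-m)$ has the same limit. If \eqref{eq:main} held, we could take $\alpha=z/\sqrt{N+1}$, let $N\to\infty$, and compare Gaussian tails as $z\to\infty$. This would force $\sigma^2\le s^2=O(\veps^{2-d/2})$, a contradiction.

\subsection{Dependence of the Constant on the Deviation Level}

The constant $C$ depends on $\alpha$, as it does in the original proof. By \eqref{eq:C}, one value serves for all $\alpha$ in a bounded range. If $f$ is bounded, then $|m_N-m|\le2\|f\|_\infty$, so $C$ may be replaced by $4\|f\|_\infty/\E_\mu[v]$ for all $\alpha>0$.

For unbounded $f$ the dependence cannot be removed in general. Take $N=0$, let $\mu$ be the standard normal law on $\R$, and let $f(x)=x^4$. Then $u$ is bounded, but $m_N=\theta_0^4$ does not have an exponential tail.

\end{document}
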